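\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Le}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Pt}{\mathrm{P}}
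\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1:} \emph{#2.}}

\begin{document}

\title[Total variation mixing for CBFeD equations]{Uniform ergodicity in total variation for convective Brinkman-Forchheimer extended Darcy equations on a torus driven by finitely many localized Brownian forces}
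\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Convective Brinkman-Forchheimer extended Darcy equations, localized degenerate noise, irreducibility, strong Feller property, total variation}
\subjclass[2020]{Primary 60H15, 37A25; Secondary 93B07, 37L40, 76D03}

\begin{abstract}
We study the stochastic convective Brinkman-Forchheimer extended Darcy (CBFeD) system
\begin{gather*}
\partial_t\y-\mu\Delta\y+(\y\cdot\nabla)\y+\alpha\y+\beta|\y|^{r-1}\y+\gamma|\y|^{q-1}\y+\nabla p=\bg+\textstyle\sum_{j=1}^m\ba_j\dot{\W}_j,\\ \nabla\cdot\y=0,
\end{gather*}
on $\T$, $d\in\{2,3\}$. Here $\mu,\alpha,\beta>0$, $\gamma\in\R$, $1\le q<r$, and either $r>3$, or $r=3$ and $2\beta\mu>1$. The force $\bg$ is time independent and of Gevrey order less than $4/3$. For every non-empty open set $\omega$, we construct $m=d^2+d+1$ smooth fields $\ba_j$ supported in $\omega$ for which the transition semigroup is irreducible in the energy space and converges to its unique invariant measure in \emph{total variation}, exponentially fast and uniformly over all initial data. If $r$ is an odd integer, and $q$ is an odd integer or $\gamma=0$, then the semigroup is also \emph{strong Feller} and all its transition probabilities are equivalent. The proof makes two solutions coincide in finite time. It rests on an observability estimate along Brownian trajectories which controls Lie brackets of length $M$ at a cost $e^{O(M\log M)}$.
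\end{abstract}

\maketitle

\section{Introduction}
A fluid moving quickly through a porous medium feels a drag which grows faster than linearly with its velocity. Suppose that such a fluid is stirred at random by a few devices placed in a small region. We ask whether it forgets its initial state so completely that no observable, however discontinuous, can recover it. The classical route to such a statement is the theorem of Doob and Khasminskii (see \cite[Chapter 4]{DZ}), which needs \emph{irreducibility} and the \emph{strong Feller property}. Both are usually obtained by forcing infinitely many modes throughout the domain. In this work, seven Brownian motions in two dimensions, or thirteen in three, act inside an arbitrarily small ball.

\subsection{The model}
Let $\T=(\R/2\pi\mathbb{Z})^d$ with $d\in\{2,3\}$. The velocity $\y$ and the pressure $p$ obey the convective Brinkman-Forchheimer extended Darcy (CBFeD) equations
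\begin{equation}\label{model}
\left\{
\begin{aligned}
\partial_t\y-\mu\Delta\y+(\y\cdot\nabla)\y+\alpha\y+\beta|\y|^{r-1}\y+\gamma|\y|^{q-1}\y+\nabla p&=\bg+\sum_{j=1}^m\ba_j\dot{\W}_j,\\
\nabla\cdot\y&=0,
\end{aligned}
\right.
\end{equation}
where $\W_1,\dots,\W_m$ are independent real Brownian motions, and $\bg$ and the $\ba_j$ do not depend on time. We always assume that
\begin{equation}\label{range}
\mu,\alpha,\beta>0,\quad\gamma\in\R,\quad 1\le q<r,\quad\text{and either } r>3,\ \text{ or } r=3 \text{ and } 2\beta\mu>1 .
\end{equation}
For $\gamma<0$, the term $\gamma|\y|^{q-1}\y$ pumps energy into the flow. Neither $|\gamma|$ nor $\bg$ is assumed small, so the deterministic system may have many equilibria. We speak of the \emph{polynomial case} when $r$ is an odd integer and, in addition, $q$ is an odd integer or $\gamma=0$. It contains the cubic Forchheimer law. In all other cases the drag has only finitely many derivatives at $\y=0$.

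\subsection{Literature review}
\subsubsection{Irreducibility and the control problem}
Adapting a method of Barbu and Da Prato \cite{BD}, Gautam and Mohan \cite{GM} deduced irreducibility of the CBFeD semigroup from approximate controllability. Their noise has an injective covariance, and they left open the case of controls acting in a subdomain. Control of fluids by finitely many forces began with Agrachev and Sarychev \cite{AS}; its use in proving irreducibility is developed in \cite{GHM}. Buffe, Duca and Parada \cite{BDP} proved approximate controllability of the Navier-Stokes equations (NSE) on $\T$ by finitely many localized forces.

\subsubsection{The strong Feller property}
For the 2D NSE with non-degenerate noise, this property is due to Flandoli and Maslowski \cite{FM}. The works \cite{EH,RX} allow finitely many modes to be unforced. In one space dimension a single Brownian motion may suffice, by the moment method \cite{LX}.

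\subsubsection{Degenerate noise}
To treat finitely many forced modes, Hairer and Mattingly \cite{HM1,HM2} introduced the weaker asymptotic strong Feller property. Results of this kind for damped fluids are in \cite{RZ,Mo}. For noise localized in space, mixing of the 2D NSE was proved by Shirikyan \cite{Sh} for bounded forces, and by Liu, Xiang and Zhang \cite{LXZ} for an Ornstein-Uhlenbeck force. The result closest to ours is that of Zhao \cite{Zh}. Extending \cite{KNS}, he proves exponential mixing of the 2D NSE in a bounded domain with $33$ localized white-in-time forces. These works give convergence in weak metrics, such as the dual-Lipschitz one. To our knowledge, neither the strong Feller property nor convergence in total variation was known for a fluid equation whose noise is both finite-dimensional and supported in a small set.

\subsection{Difficulties, novelties and approaches}
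Let $\omega\subset\T$ be open and non-empty, assume \eqref{range}, and let $\bg$ be of Gevrey order less than $4/3$ (for instance zero, or real analytic). For the $d^2+d+1$ fields of Subsection \ref{profiles}, which are supported in $\omega$ and may be given any non-zero amplitudes, we prove the following.
\begin{enumerate}
\item[(a)] The semigroup is irreducible in the energy space (Theorem \ref{irred}).
\item[(b)] It converges to a unique invariant measure in total variation, at an exponential rate which is uniform over the whole energy space (Theorem \ref{main}).
\item[(c)] In the polynomial case it is strong Feller, and all transition probabilities at positive times are equivalent (Theorem \ref{main}).
\end{enumerate}
All three statements fail for the linear part of \eqref{model}; see Remark \ref{linear}.

For (b) and (c), a small change of the noise must make two solutions \emph{equal} at a finite time. We use infinitely many steps of summable duration, as in the method of Lebeau and Robbiano \cite{LR}. This works only if each step is cheap enough. We show that, with high probability, the linearized flow can be contracted by $e^{-M^{2/3}}$ in time $M^{-2/3}$ at a cost $e^{M^{9/8}}$. The proof uses Lie brackets of length comparable to $M$. Extracting them one at a time, as in \cite{HM2}, loses a power at every stage, which is far too much. We extract them all at once from a stochastic Taylor expansion of order $M$. Expansions of fixed order were used for H\"ormander's theorem by Kusuoka and Stroock \cite{KS}. The new point is Lemma \ref{wiener}: although there are exponentially many iterated integrals, their coefficients lie very close to a space of polynomial dimension, and on such a space the loss is only $M^{CM}$.

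Localization causes two more difficulties. The solutions are not analytic, so we work in a Gevrey class. The brackets that we use only see $\omega$, so a Carleman estimate is needed to reach the rest of the torus. The passage from linear control to a change of the noise follows \cite{HM1,KNS,Zh}.

Outside the polynomial case, Gevrey regularity is available only while the velocity has no zeros. We therefore first bring the flow close to a uniform stream, using (a). The proof of (a) combines the scaling argument of \cite{GHM} with the fact that a localized force creates a potential flow everywhere. The drag of these potential flows generates all directions. This is a completeness statement for products of harmonic gradients, in the spirit of \cite{DKSU}.

\subsection{Organization of the paper}
Section \ref{prelim} fixes the notation and defines the noise. Section \ref{stoch} collects the solvability results. Irreducibility is proved in Section \ref{secirr}, and the observability estimate in Section \ref{secobs}. Section \ref{secmain} contains the coupling and the main theorem.

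\section{Functional Settings and Preliminaries}\label{prelim}
\subsection{Function spaces}
Let $\HH$, $\V$ and $\HH^2$ be the spaces of real divergence-free fields in $\mathrm{L}^2(\T)$, $\mathrm{H}^1(\T)$ and $\mathrm{H}^2(\T)$. No condition is put on the mean. We write $(\cdot,\cdot)$ for the $\mathrm{L}^2$ pairing and $\Le$ for the orthogonal projection onto $\HH$. For $\delta\ge0$ and a possibly complex function or field with Fourier coefficients $\y_k$, set
\[
\|\y\|_\delta^2=\sum_{k\in\mathbb{Z}^d}(1+|k|^2)^{7/4}e^{2\delta|k|^{3/4}}|\y_k|^2,\qquad
\tn{\y}_\delta^2=\sum_{k\in\mathbb{Z}^d}(1+|k|^2)^{-7/4}e^{2\delta|k|^{3/4}}|\y_k|^2 .
\]
Let $\G_\delta$ be the space where the first norm is finite. Thus $\G_0=\mathrm{H}^{7/4}$, and $\tn{\cdot}_0$ is the dual norm. Since $\mathrm{H}^{7/4}$ is an algebra and $|k|^{3/4}$ is subadditive,
\begin{equation}\label{algebra}
\|uv\|_\delta\le C\|u\|_\delta\|v\|_\delta,\qquad \tn{uv}_\delta\le C\|u\|_\delta\tn{v}_\delta,
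\end{equation}
with $C$ independent of $\delta$. Functions of Gevrey order less than $4/3$ belong to every $\G_\delta$. For probability measures, we put $\tv{\nu-\nu'}=\sup_{\Gamma}|\nu(\Gamma)-\nu'(\Gamma)|$, the supremum being over Borel sets.

\subsection{Linear and nonlinear operators}
Let $\A=-\Delta$ and $\mathcal{B}(\y)=\Le[(\y\cdot\nabla)\y]$. Put $F_\varrho(z)=|z|^{\varrho-1}z$ and $f(z)=\alpha z+\beta F_r(z)+\gamma F_q(z)$ for $z\in\R^d$. The drift of \eqref{model} is
\[
\N(\y)=-\mu\A\y-\mathcal{B}(\y)-\Le f(\y)+\Le\bg .
\]
As in \cite[Proposition 2.1]{GM}, there is $\kappa\ge0$ such that
\begin{equation}\label{mono}
(\N(\y)-\N(\z),\y-\z)\le\kappa\|\y-\z\|_{\HH}^2,\qquad \y,\z\in\V\cap\mathrm{L}^{r+1}.
\end{equation}
Indeed, with $\bv=\y-\z$, this follows from \eqref{range} and the inequalities
\begin{gather*}
(F_r(\y)-F_r(\z))\cdot\bv\ge\tfrac12(|\y|^{r-1}+|\z|^{r-1})|\bv|^2,\qquad
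|F_q(\y)-F_q(\z)|\le q(|\y|^{q-1}+|\z|^{q-1})|\bv|,\\
|(\mathcal{B}(\y)-\mathcal{B}(\z),\bv)|\le\mu\|\nabla\bv\|_{\mathrm{L}^2}^2+\tfrac1{4\mu}\||\z|\bv\|_{\mathrm{L}^2}^2 .
\end{gather*}

\subsection{The noise profiles}\label{profiles}
After a translation, $\omega$ contains a ball $B(0,5\ell)$ with $5\ell<\pi$. Let $\mathfrak{a}$ be the space of divergence-free affine fields on $\R^d$; it has dimension $d^2+d-1$. Take a cut-off function of Gevrey order $5/4$ which is supported in $B(0,5\ell)$ and equals $1$ near $\overline{B}(0,4\ell)$. Multiplying a polynomial stream function or vector potential by it, we associate with each $\bb\in\mathfrak{a}$, linearly, a divergence-free field $\tilde\bb$ on $\T$ which is supported in $\omega$ and equals $\bb$ on $\overline{B}(0,4\ell)$.

Let $\chi(t)=\exp(-t^{-4})$ for $t>0$ and $\chi(t)=0$ otherwise; this function has Gevrey order $5/4$. We define two rotations and two vortices by
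\[
\bk_\pm(x)=-x_2e_1+(x_1\mp\ell)e_2,\qquad \chi_\pm(x)=\chi(9\ell^2-|x\mp\ell e_1|^2),\qquad \bv_\pm=\chi_\pm\bk_\pm .
\]
The fields $\bv_\pm$ are divergence free and supported in $\overline{B}(0,4\ell)$. The space
\[
\mathcal{U}=\{\tilde\bb:\bb\in\mathfrak{a}\}+\R\bv_++\R\bv_-
\]
has dimension $d^2+d+1$ and depends only on $\omega$. Radial vortices, together with fields that are constant on a ball, were used for the convective term in \cite{BDP}; here they interact through the drag. The following is assumed from now on.

\begin{hypothesis}\label{hyp}
The parameters satisfy \eqref{range}. The real fields $\bg,\ba_1,\dots,\ba_m$ belong to $\G_2$. The $\ba_j$ are divergence free, and their linear span contains $\mathcal{U}$.
\end{hypothesis}

Any basis of $\mathcal{U}$ is an admissible choice of the $\ba_j$. We write $\ba\cdot w=\sum_j\ba_jw_j$.

\section{Stochastic Convective Brinkman-Forchheimer Extended Darcy Equations}\label{stoch}
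For $\x\in\HH$ and a continuous path $w$ in $\R^m$ with $w(0)=0$, consider
\begin{equation}\label{eq}
\X(t)=\x+\int_0^t\N(\X(s))\dd s+\ba\cdot w(t).
\end{equation}
The usual Galerkin argument, applied to $\X-\ba\cdot w$, gives a solution in
\[
\mathrm{C}([0,T];\HH)\cap\mathrm{L}^2(0,T;\V)\cap\mathrm{L}^{r+1}((0,T)\times\T)
\]
for every $T$ (cf.\ \cite[Section 4]{GM}). Let $\Z$ belong to the same class and solve \eqref{eq} with the same $w$, with initial value $\Z(0)$ and an additional force $\boldsymbol{h}\in\mathrm{L}^1(0,T;\HH)$. The energy equality and \eqref{mono} give
\begin{equation}\label{stab}
\|\X(t)-\Z(t)\|_{\HH}\le e^{\kappa t}\Big(\|\x-\Z(0)\|_{\HH}+\int_0^t\|\boldsymbol{h}(s)\|_{\HH}\dd s\Big).
\end{equation}
In particular, the solution is unique. We denote its value at time $t$ by $\mathcal{S}_t(\x,w)$; this is a Borel function of $(\x,w)$. The process $\X(t,\x)=\mathcal{S}_t(\x,\W)$ is Markov, and $\Pt_t(\x,\cdot)$ denotes its law at time $t$.

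\begin{lemma}\label{H2}
For every $t>0$, we have $\sup_{\x\in\HH}\E\int_{t/2}^t\|\X(s,\x)\|_{\HH^2}^2\dd s<\infty$.
\end{lemma}
\begin{proof}
We use two facts from \cite[Theorem 4.4]{GM}, whose proofs do not involve the injectivity of the covariance. The first is It\^o's formula for $\|\X\|_{\HH}^2$. With H\"older's and Jensen's inequalities, it gives
\[
\frac{\mathrm{d}}{\mathrm{d}s}\E\|\X\|_{\HH}^2+2\mu\E\|\nabla\X\|_{\mathrm{L}^2}^2+c\big(\E\|\X\|_{\HH}^2\big)^{\frac{r+1}{2}}\le C .
\]
Since $r>1$, this bounds $\E\|\X(s)\|_{\HH}^2$ for $s\ge t/4$ independently of $\x$. Hence $\E\|\X(s)\|_{\V}^2\le C_t$ for some $s\in[t/4,t/2]$. The second fact is the estimate $\E\int_0^t\|\A\X(s,\z)\|_{\HH}^2\dd s\le C_t(1+\|\z\|_{\V}^2)$ for $\z\in\V$. The Markov property completes the proof.
\end{proof}

We next fix a region in which the drift is holomorphic. For a constant field $\bar\y$ and $R>0$, consider the complex balls
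\[
\BB_\delta(\lambda)=\{\y\in\G_\delta:\|\y-\bar\y\|_\delta<\lambda R\}.
\]
\begin{itemize}
\item In the polynomial case, $\bar\y=0$ and $R>0$ is \emph{arbitrary}.
\item Otherwise, $\bar\y=e_1$ and $R$ is small. We require that $|\y(x)-e_1|\le1/2$ for $\y\in\BB_0(6)$, and that the binomial series of $(\y\cdot\y)^{(\varrho-1)/2}$, $\varrho\in\{r,q\}$, converge uniformly on $\BB_\delta(6)$. By \eqref{algebra}, $R$ can be taken independent of $\delta$.
\end{itemize}
In both cases $f:\BB_\delta(6)\to\G_\delta$ is holomorphic and bounded, uniformly in $\delta$. States taken from these balls are always understood to be divergence free. The next lemma is a Gevrey estimate of the type introduced in \cite{FT}.

\begin{lemma}\label{local}
There are $t_*\in(0,1/2]$ and $w_*>0$ with the following property. Let $0\le\delta\le1/2$, $\lambda\le4$, $T\le t_*$, $\x\in\BB_\delta(\lambda)$ and $\|w\|_{\mathrm{C}[0,T]}<4w_*$, where $\x$ and $w$ may be complex. Then \eqref{eq} has a solution with $\X(t)\in\BB_{\delta+t}(\lambda+1)$ for $t\le T$, and $\X(T)\in\G_\delta$ depends holomorphically on $(\x,w)$. For real data it equals $\mathcal{S}_T(\x,w)$.
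\end{lemma}
\begin{proof}
Write $\X=\bar\y+\ba\cdot w+\mathbf{Y}$. The equation becomes
\[
\mathbf{Y}(t)=e^{-\mu t\A}(\x-\bar\y)+\int_0^te^{-\mu(t-s)\A}\Le\big[\bg-\mu\A\ba\cdot w-\nabla\cdot(\X\otimes\X)-f(\X)\big]\dd s .
\]
We have $|k|^{3/4}-\mu|k|^2\le\frac1{2\mu}-\frac\mu2|k|^2$ on $\mathbb{Z}^d$. So, as maps from $\G_{\delta+s}$ to $\G_{\delta+t}$, the operators $e^{-\mu(t-s)\A}$ and $\nabla e^{-\mu(t-s)\A}$ have norms at most $e^{(t-s)/2\mu}$ and $C(t-s)^{-1/2}$. Choose $w_*$ so that $\|\ba\cdot w(t)\|_1\le R/4$. For small $t_*$, the right-hand side is then a contraction of the set $\sup_t\|\mathbf{Y}(t)\|_{\delta+t}\le(\lambda+\frac12)R$. The Picard iterates are holomorphic in $(\x,w)$ and converge uniformly. The last claim follows from \eqref{stab}.
\end{proof}

\section{Irreducibility}\label{secirr}
\subsection{Saturation inside the forcing region}
The two lemmas below are quantitative because they will be used again in Section \ref{secobs}.

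Suppose first that $r$ is an odd integer, so that $\D^rF_r$ is a constant $r$-linear map. We call $\ba_1,\dots,\ba_m$ the \emph{products of order} $0$. A \emph{product of order} $n\ge1$ is a field $\Le\D^rF_r[\bu_1,\dots,\bu_r]$, where the $\bu_i$ are products whose orders add up to $n-1$. Define the symmetric matrix field
\begin{equation}\label{Theta}
\Theta=\chi_+\chi_-\big((\bk_+\cdot\bk_-)\I+\bk_+\otimes\bk_-+\bk_-\otimes\bk_+\big).
\end{equation}
It is invertible near $x=0$, since $\bk_\pm(0)=\mp\ell e_2$.

\begin{lemma}\label{odd}
Let $r$ be an odd integer and $Q$ a monomial of degree $k$ in $x$. Then each field $\Le(Q\Theta e_i)$ is a linear combination of products of order at most $k+1$, with coefficients whose absolute values sum to at most $C^{k+1}$.
\end{lemma}
\begin{proof}
Put $\mathcal{T}(\bu,\bb,\bc)=(\bu\cdot\bb)\bc+(\bu\cdot\bc)\bb+(\bb\cdot\bc)\bu=\frac12\D^3F_3[\bu,\bb,\bc]$. The function $\Delta^{(r-3)/2}F_r$ is a positive multiple of $F_3$. So the trace of $\D^rF_r$ over $(r-3)/2$ pairs of arguments is a positive multiple of $\mathcal{T}$. If $\bu$ is supported in $\overline{B}(0,4\ell)$, every argument belonging to $\mathfrak{a}$ can be replaced by its extension in $\mathcal{U}$. For such $\bu$, the field $\Le\mathcal{T}(\bu,\bb,\bc)$ is therefore a fixed linear combination of the fields $\Le\D^rF_r[\bu,\bb,\bc,\ba_{j_4},\dots,\ba_{j_r}]$.

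Let $Q_\pm$ be a monomial in the variables $|\bk_\pm|^2$ and, if $d=3$, $x_3$. Then $\bu=Q_\pm\bv_\pm$ is divergence free, so $\Le\bu=\bu$. Moreover,
\[
\mathcal{T}(\bu,\bk_\pm,\bk_\pm)=3|\bk_\pm|^2\bu,\qquad \sum_{i=1}^2\mathcal{T}(\bu,e_i,x_3e_i)=4x_3\bu ,
\]
and the last two arguments belong to $\mathfrak{a}$ in each term. By induction, $Q_\pm\bv_\pm$ is a combination of products of order $\deg Q_\pm$, with coefficient sum at most $C^{1+\deg Q_\pm}$. One more multiplication gives
\[
\mathcal{T}(Q_+\bv_+,Q_-\bv_-,\bb)=Q_+Q_-\Theta\bb,\qquad\bb\in\mathfrak{a}.
\]
Finally, $x_2e_i\in\mathfrak{a}$ for $i\ne2$, and
\[
4\ell x_1=|\bk_-|^2-|\bk_+|^2,\qquad x_2^2=|\bk_+|^2-(x_1-\ell)^2,\qquad x_2e_2=(x_2e_2-x_1e_1)+x_1e_1 .
\]
Hence $Qe_i$ is a combination of fields $Q_+Q_-\bb$, with $\deg Q_++\deg Q_-\le k$ and $\bb$ in a fixed basis of $\mathfrak{a}$. Its coefficient sum is at most $C^{k+1}$.
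\end{proof}

For other exponents we use the holomorphic extension of $F_\varrho$ to a neighbourhood of $\R^d\setminus\{0\}$ in $\mathbb{C}^d$.

\begin{lemma}\label{nonodd}
Let $\varrho>1$ not be an odd integer, let $k_0\ge0$ be an integer, and let $\e_1>0$ be small. Suppose that $\bpsi\in\HH$ satisfies
\[
\Big|\int\bpsi\cdot(\partial_{n'}^{k_0}\D F_\varrho)\big(n+(s+t\,\xi\cdot x)n'\big)\bv_+\dd x\Big|\le\eta
\]
for all unit vectors $n,n',\xi\in\R^d$ with $n,\xi\perp n'$, and all complex $s,t$ with $|s|,|t|\le\e_1$. Then, for all unit vectors $\xi$ and all $j\ge0$,
\[
\Big|\int(\xi\cdot x)^j(\bpsi\otimes\bv_++\bv_+\otimes\bpsi)\dd x\Big|\le C^{j+1}\eta .
\]
\end{lemma}
Note that the field $n+(s+t\,\xi\cdot x)n'$ belongs to the complexification of $\mathfrak{a}$.
\begin{proof}
Write $\D F_\varrho(n+zn')=\sum_kK_kz^k$. Cauchy's estimate for the coefficient of $s^{k-k_0-j}t^j$ gives
\begin{equation}\label{Kk}
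\Big|\int(\xi\cdot x)^j\,\bpsi\cdot K_k\bv_+\dd x\Big|\le C^k\eta,\qquad k\ge j+k_0 .
\end{equation}
From $\D F_\varrho(y)=|y|^{\varrho-3}(|y|^2\I+(\varrho-1)y\otimes y)$ we obtain, with $c_i=\binom{(\varrho-3)/2}{i}$ and $i\ge1$,
\[
K_{2i+1}=(\varrho-1)c_i\,(n\otimes n'+n'\otimes n),\qquad
K_{2i}=c_{i-1}\Big[\Big(\frac{\varrho-1}{2i}-1\Big)\D F_\varrho(n)+\D F_\varrho(n')\Big].
\]
Since $(\varrho-3)/2$ is not a non-negative integer, $|c_i|\ge C^{-i}$. So the matrices $n\otimes n'+n'\otimes n$, $\D F_\varrho(n)$ and $\D F_\varrho(n')$ are combinations of $K_{2i},K_{2i+1},K_{2i+2}$ with coefficients at most $C^i$. Given $\xi$, fix $n'\perp\xi$ and let $n$ vary. These matrices then span all symmetric matrices, because $\D F_\varrho(n)=\I+(\varrho-1)n\otimes n$ and the sum of $\D F_\varrho$ over an orthonormal basis is $(d+\varrho-1)\I$. It remains to apply \eqref{Kk}, with the least $i\ge1$ such that $2i\ge j+k_0$.
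\end{proof}

\subsection{Saturation on the whole torus}
\begin{proposition}\label{sat}
Let $E$ be a closed subspace of $\HH$ which contains the $\ba_j$, and which contains $\Le F_r(\y)$ for every smooth $\y\in E$. Then $E=\HH$.
\end{proposition}
\begin{proof}
Since $r\ge3$, the map $F_r$ is of class $\mathrm{C}^3$. By differentiation, $E$ contains $\Le\D F_r(\y)\bb$ and $\Le\D^2F_r(\y)[\bb,\bc]$ for all smooth $\y,\bb,\bc\in E$. Let $O$ be the largest open set on which all elements of $E^\perp\subset\HH$ vanish. Then $\Le\bu\in E$ for all $\bu\in\mathrm{C}_c^\infty(O;\R^d)$. We must show that $O=\T$.

\step{1}{$O$ is not empty}
Let $\bpsi\in E^\perp$. If $r$ is an odd integer, then $E$ contains all products, by polarization. By Lemma \ref{odd}, all moments of $\Theta\bpsi$ vanish. Otherwise, $(\bpsi,\D F_r(\bb)\bv_+)=0$ for all $\bb\in\mathfrak{a}$. Lemma \ref{nonodd}, with $k_0=0$ and $\eta=0$, then shows that all moments of $\bpsi\otimes\bv_++\bv_+\otimes\bpsi$ vanish. In both cases $\bpsi=0$ in a fixed neighbourhood of the origin.

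Suppose now that $O\ne\T$. Then there is a ball $B(y_0,s_0)\subset O$, with $10s_0<\pi$, whose closure meets $\T\setminus O$ at exactly one point $x_0$. Choose $0<\eta<s_0/2$ so that
\begin{equation}\label{cap}
\overline{B}(y_0,s_0+3\eta)\setminus O\subset B(x_0,s_0/2).
\end{equation}
We show that every $\bpsi\in E^\perp$ vanishes in $B(y_0,s_0+2\eta)$, which contradicts $x_0\notin O$.

\step{2}{Testing with multipoles}
Fix $y$ with $|y-y_0|<\eta$. Put $s=|x-y|$, $\theta=(x-y)/s$, $s_1=s_0/2$ and $s_2=8s_0$. For $n\ge1$, let $Y$ run through a real orthonormal basis of the spherical harmonics of degree $n$, and let $H_Y=s^{2-d-n}Y(\theta)$. Take a radial cut-off $\phi$ which equals $1$ for $s_1/2\le s\le s_2$ and is supported in $\{0<s<9s_0\}$. Then $\Delta(\phi H_Y)=g_1+g_2$, where $g_1$ is supported in $B(y,s_1)\subset O$ and $g_2$ in $\{s\ge s_2\}$. Both have mean zero, being radial multiples of $Y$. Write $g_1=\nabla\cdot\bu$ with $\bu\in\mathrm{C}_c^\infty(B(y,s_1))$, and put $\bb_Y=-\Le\bu\in E$. Uniformly outside $B(y,s_1)$,
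\[
\bb_Y=\nabla(\phi H_Y)-\nabla\Delta^{-1}g_2=\mathbf{1}_{\{s<s_2\}}\nabla H_Y+O(n^Cs_2^{-n}).
\]
For a smooth $\y\in E$, define the symmetric tensor $\Gamma[\bb,\bc]=\bpsi\cdot\D^2F_r(\y)[\bb,\bc]$. It vanishes in $O$, and $\int\Gamma[\bb_Y,\bb_Y]\dd x=0$. By the addition theorem, with $c_n\ge c>0$,
\[
\sum_Y\nabla H_Y\otimes\nabla H_Y=c_n\,s^{2-2d-2n}\Big[n\,\frac{\I+(d-2)\theta\otimes\theta}{d-1}+(d-2)\theta\otimes\theta\Big].
\]
Set
\[
f_1(s)=s^{2-2d}\!\int_{\partial B(y,s)}\!\frac{\operatorname{tr}\Gamma+(d-2)\Gamma[\theta,\theta]}{d-1}\dd S,\qquad
f_0(s)=(d-2)s^{2-2d}\!\int_{\partial B(y,s)}\!\Gamma[\theta,\theta]\dd S .
\]
As $s_1s_2=(2s_0)^2$, we get $\int_{s_1}^{s_2}s^{-2n}(nf_1+f_0)\dd s=O(n^C(2s_0)^{-2n})$. After an integration by parts, the same bound holds for $\int_{s_1}^{s_2}s^{-2n}f_2\dd s$, where $f_2(s)=f_1(s)+\frac2s\int_{s_1}^sf_0$. So the function $z\mapsto\int_{s_1}^{s_2}f_2(s)(s^2-z)^{-1}\dd s$ extends holomorphically to $|z|<(2s_0)^2$. The Stieltjes inversion formula yields
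\begin{equation}\label{volterra}
f_1(s)+\frac2s\int_{s_1}^sf_0(s')\dd s'=0\quad\text{for a.e. } s\in(s_1,2s_0).
\end{equation}

\step{3}{Replacing $\y$ by a constant}
Let $B'=B(x_0,2s_0/3)$ and $U=B(y_0,s_0/4)$. Suppose that $\z\in\mathrm{L}^2(B';\R^d)$, extended by zero, is orthogonal to $\Le\mathrm{C}_c^\infty(U)$. Then $\Le\z$ vanishes on $U$ and is harmonic outside $\overline{B'}$, so it is supported in $\overline{B'}$. A divergence-free field supported in a ball has mean zero. Hence $\int\z=\int\Le\z=0$. It follows that every constant vector is a limit in $\mathrm{L}^2(B')$ of elements of $\Le\mathrm{C}_c^\infty(U)\subset E$. These are harmonic in $B'$, so the convergence is uniform on $B(x_0,s_0/2)$.

By \eqref{cap}, the identity \eqref{volterra} therefore holds for $s<s_0+2\eta$ when $\y$ is any constant unit vector $z$. In that case
\[
\Gamma=(r-1)\big[(z\cdot\bpsi)\I+z\otimes\bpsi+\bpsi\otimes z+(r-3)(z\cdot\bpsi)\,z\otimes z\big].
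\]
Multiply by $z\cdot e_i$ and integrate over the unit sphere. Since \eqref{volterra} is linear in $\Gamma$, it also holds, for $s<s_0+2\eta$, with $\Gamma=(e_i\cdot\bpsi)\I+e_i\otimes\bpsi+\bpsi\otimes e_i$.

\step{4}{Conclusion}
Let $\Xi(s)=\int_{B(y,s)}e_i\cdot\bpsi\dd x$. Since $\nabla\cdot\bpsi=0$, we have $\Xi(s)=s\int_{\partial B(y,s)}(e_i\cdot\theta)(\bpsi\cdot\theta)\dd S$ for a.e.\ $s$. Thus
\[
f_1=\frac{2s^{2-2d}}{d-1}\Big(d\,\Xi'+(d-2)\frac{\Xi}{s}\Big),\qquad f_0=(d-2)s^{2-2d}\Big(\Xi'+\frac{2\Xi}{s}\Big).
\]
As $\Xi(s_1)=0$, \eqref{volterra} gives $|\Xi'(s)|\le C\int_{s_1}^s|\Xi'|$. By Gronwall's inequality, $\Xi(s)=0$ for $s<s_0+2\eta$.

Consequently $\int\bpsi(x)\Phi(|x-y|^2)\dd x=0$ whenever $|y-y_0|<\eta$ and $\Phi\in\mathrm{C}_c^\infty([0,(s_0+2\eta)^2))$. Every such $\Phi$ is the derivative of another one. Differentiating in $y$, we find by induction that $\int Q(x)\bpsi(x)\Phi(|x-y|^2)\dd x=0$ for all polynomials $Q$. Hence $\bpsi=0$ in $B(y_0,s_0+2\eta)$.
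\end{proof}

\begin{theorem}\label{irred}
Under Hypothesis \ref{hyp}, $\inf_{\x\in\HH}\Pt_T(\x,\mathcal{O})>0$ for every $T>0$ and every non-empty open set $\mathcal{O}\subset\HH$.
\end{theorem}
\begin{proof}
Let $D_t(\x,\y)$ be the essential infimum of $\|\X(t,\x)-\y\|_{\HH}$. By \eqref{stab} and the independence of the increments of $\W$,
\begin{equation}\label{tri}
D_{t+s}(\x,\z)\le e^{\kappa s}D_t(\x,\y)+D_s(\y,\z),\qquad s,t\ge0 .
\end{equation}
Write $\x\rightsquigarrow\y$ if $\liminf_{t\downarrow0}D_t(\x,\y)=0$. This relation is reflexive and, by \eqref{tri}, transitive and closed in $\HH\times\HH$. Hence
\[
E=\{\y\in\HH:\ \x\rightsquigarrow\x+\lambda\y\ \text{ for all }\x\in\HH,\ \lambda\in\R\}
\]
is a closed subspace, and it is enough to test membership on smooth $\x$.

\step{1}{$E=\HH$}
With positive probability, $|\W(s)-\lambda se_j/t|\le t$ for all $s\le t$, where $e_j\in\R^m$. On this event, \eqref{stab} with $\Z=\x+\ba\cdot\W$ gives $\|\X(t,\x)-\x-\lambda\ba_j\|_{\HH}=O(t)$. So $\ba_j\in E$.

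Let $\y\in E$ be smooth, put $\z=\x-\beta\Le F_r(\y)$, and let $\lambda\to\infty$. For $s\le\lambda^{-r}$ define
\[
\Z(s)=\x+\lambda\y-\beta\lambda^rs\,\Le F_r(\y)+\ba\cdot\W(s).
\]
On the event that $|\W|\le1/\lambda$ during this time, $\Z-\lambda\y$ is bounded in $\HH^2$. Hence
\[
\|\N(\Z)+\beta\lambda^r\Le F_r(\y)\|_{\HH}=O(\lambda^2+\lambda^{r-1}+\lambda^q)=o(\lambda^r).
\]
By \eqref{stab}, $D_{\lambda^{-r}}(\x+\lambda\y,\z+\lambda\y)\to0$. Since $\x\rightsquigarrow\x+\lambda\y$ and $\z+\lambda\y\rightsquigarrow\z$, \eqref{tri} gives $\x\rightsquigarrow\z$. Applying this to all real multiples of $\y$, we obtain $\Le F_r(\y)\in E$. By Proposition \ref{sat}, $E=\HH$.

\step{2}{Fixed time and uniformity}
Let $\x,\y\in\HH$ and $\e>0$. Choose $s_0<T$ such that $D_s(\y,\y)<\e$ for all $s\le s_0$. Take $\z$ in the support of $\Pt_{T-s_0}(\x,\cdot)$, and $t<s_0$ with $D_t(\z,\y)<\e$. By \eqref{tri}, $D_T(\x,\y)\le(e^{\kappa T}+1)\e$. Thus $\Pt_T(\x,\mathcal{O})>0$ for all $\x$ and all $T>0$.

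By Lemma \ref{H2}, there is a compact set $\mathcal{K}\subset\HH$ such that every $\x$ satisfies $\Pt_s(\x,\mathcal{K})\ge1/2$ for some $s\in[T/4,T/2]$. The positive function $(s,\z)\mapsto\Pt_{T-s}(\z,\mathcal{O})$ is lower semicontinuous, so it has a positive minimum on $[T/4,T/2]\times\mathcal{K}$. The Markov property gives the uniform bound.
\end{proof}

\section{Observability of the Linearized Equations}\label{secobs}
In this section $\delta\in(0,1/2]$ is fixed, all states are real, and $M$ is a large integer. The constants, and the meaning of ``large'', may depend on $\delta$, $R$ and the data in Hypothesis \ref{hyp}, but not on the initial state.

Along a solution $\X$ on $[0,T]$ with values in $\BB_\delta(4)$, let $\J_{s,t}$ be the flow of the linear equation $\partial_t\bxi=\D\N(\X)\bxi$. An \emph{adjoint solution} is a path $\bphi(t)=\J_{t,T}^*\bphi(T)$, where the adjoint refers to $(\cdot,\cdot)$. It is divergence free and satisfies
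\begin{equation}\label{adj}
-\partial_t\bphi+\mu\A\bphi=\Le\big[(\nabla\bphi+\nabla\bphi^{\top})\X-\D f(\X)\bphi\big].
\end{equation}
The aim is to estimate $\bphi(0)$ in terms of the observation
\[
o(t)=\big((\bphi(t),\ba_1),\dots,(\bphi(t),\ba_m)\big)\in\R^m .
\]

\subsection{Iterated It\^o integrals}
Put $\W_0(t)=t$. For words $\sigma$ in the letters $0,1,\dots,m$, define $I_\emptyset=1$ and $I_{\sigma i}(t)=\int_0^tI_\sigma\dd\W_i$. Let $|\sigma|$ be the length of $\sigma$. Let $[\sigma]\le|\sigma|$ be the number of its zero letters plus half the number of its other letters. Brownian scaling of time by $h$ multiplies $I_\sigma$ by $h^{[\sigma]}$. For a real vector $c=(c_\sigma)_{|\sigma|\le M}$, put $|c|=\max|c_\sigma|$ and $P_c=\sum c_\sigma I_\sigma$.

\begin{lemma}\label{wiener}
Let $M$ be large, and let $S$ be a deterministic linear space of such vectors with $\dim S\le M^7$. With probability at least $1-e^{-M}$,
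\[
\sup_{[0,1]}|P_c|\le M^{2M}|c|\quad\text{for all }c,\qquad\text{and}\qquad \sup_{[0,1]}|P_c|\ge M^{-17M}|c|\quad\text{for all }c\in S .
\]
\end{lemma}
\begin{proof}
We use Chen's identity $I_\sigma(t+s)=\sum_{\sigma=\sigma'\sigma''}I_{\sigma'}(t)I^t_{\sigma''}(s)$, where $I^t$ is built from the increments of $\W$ after time $t$. We write $\|\cdot\|_2$ for the norm in $\mathrm{L}^2(\PP)$ within this proof.

\step{1}{A fixed vector $c\ne0$}
Write $P=P_c$ and $\mathrm{d}P=\sum_{i=0}^mP^i\dd\W_i$, where $P^i=\sum_\sigma c_{\sigma i}I_\sigma$. For fixed $t$, Chen's identity shows that
\[
q_1(s)=\E[P(t+s)\mid\mathcal{F}_t],\qquad q_2(s)=\|P(t+s)-q_1(s)\|_2^2
\]
are polynomials in $s$ of degrees at most $M$ and $2M$, the first with values in $\mathrm{L}^2(\PP)$. Moreover, $q_1'(0)=P^0(t)$ and $q_2'(0)=\sum_{j\ge1}\|P^j(t)\|_2^2$. Markov's inequality for derivatives of polynomials, on the interval $[0,1/M]$, gives
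\[
\|P^i(t)\|_2\le3M^3\sup_{0\le s\le1/M}\|P(t+s)\|_2,\qquad 0\le i\le m .
\]
Iterating at most $M$ times, we get $|c|\le(3M^3)^M\sup_{t\le1}\|P(t)\|_2$.

The Carbery-Wright inequality \cite[Theorem 8]{CW} states that $\PP(|Z|\le\lambda^M\|Z\|_2)\le CM\lambda$ for every non-zero polynomial $Z$ of degree at most $M$ in Gaussian variables, with an absolute constant $C$. It passes to $\mathrm{L}^2$ limits, and so applies to $P(t)$. For large $M$ we obtain
\begin{equation}\label{half}
\PP\Big(\sup_{[0,1]}|P_c|\le M^{-5M}|c|\Big)\le\frac12 .
\end{equation}

\step{2}{Repetition on subintervals}
Let $\mathcal{E}$ be the event that $\sup_{[0,1]}|I_\sigma|\le M^{|\sigma|}$ for all $|\sigma|\le M$. By the Burkholder-Davis-Gundy inequality, $\sup|I_\sigma|$ has norm at most $(C\sqrt M)^{|\sigma|}$ in $\mathrm{L}^M(\PP)$. Hence $\PP(\mathcal{E}^c)\le e^{-2M}$. The upper bound of the lemma holds on $\mathcal{E}$.

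Let $|c|=1$, and let $\sigma_*$ maximize $|c_\sigma|M^{2|\sigma|}$. In the expansion of $P_c(t+\cdot)$, the coefficient of $I^t_{\sigma_*}$ is the $\mathcal{F}_t$-measurable variable $\sum_{\sigma'}c_{\sigma'\sigma_*}I_{\sigma'}(t)$. On $\mathcal{E}$, its modulus is at least
\[
|c_{\sigma_*}|\Big(1-\sum_{k\ge1}\Big(\frac{m+1}{M}\Big)^k\Big)\ge\frac12M^{-2M}.
\]
Divide $[0,1]$ into $M^9$ equal intervals. On each, condition on the past, rescale time, and apply \eqref{half} whenever this lower bound holds at the left endpoint. Rescaling loses at most a factor $M^{-9M}$. Therefore
\[
\PP\Big(\mathcal{E}\cap\Big\{\sup_{[0,1]}|P_c|\le\tfrac12M^{-16M}\Big\}\Big)\le2^{-M^9}.
\]

\step{3}{All vectors of $S$}
The unit sphere of $S$ has an $M^{-19M}$-net with at most $(3M^{19M})^{M^7}\le e^{20M^8\log M}$ points. Outside an event of probability $e^{-M}$, the event $\mathcal{E}$ occurs and $\sup|P_c|>\frac12M^{-16M}$ at every point of the net. The upper bound then gives $\sup|P_c|\ge\frac12M^{-16M}-M^{-17M}\ge M^{-17M}$ on the whole sphere.
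\end{proof}

\subsection{From the observation to Lie brackets}
For vector fields on the state space, put $[U,V]=\D V\,U-\D U\,V$, and regard the $\ba_j$ as constant vector fields. Define
\[
L_jV=[\ba_j,V]\quad(1\le j\le m),\qquad L_0V=[\N,V]+\frac12\sum_{j=1}^mL_j^2V,\qquad L_{\sigma i}=L_\sigma L_i .
\]

\begin{lemma}\label{brackets}
Let $\x\in\BB_\delta(3)$, let $M$ be large, and put $h=M^{-100}$. With probability at least $1-Ce^{-M}$, we have $\sup_{[0,h]}|\W|<w_*$, and every adjoint solution on $[0,h]$ satisfies
\begin{equation}\label{brk}
|(\bphi(0),L_\sigma\ba_j(\x))|\le M^{42M}\sup_{[0,h]}|o|+M^{-M}\sup_{[0,h]}\|\bphi\|_{\HH},\qquad |\sigma|\le M/4,\quad 1\le j\le m .
\end{equation}
\end{lemma}
\begin{proof}
\step{1}{Size of the brackets}
Let $\eta=\delta/(2M)$. Say that $V$ has type $(n,K)$ if, for every $\delta'\in[n\eta,\delta]$, it maps $\BB_{\delta'}(6-n\eta)$ holomorphically into $\G_{\delta'-n\eta}$ with bound $K$. Since $|k|^2e^{-\eta|k|^{3/4}}\le C\eta^{-3}$, the drift $\N$ maps $\BB_{\delta'}(6)$ into $\G_{\delta'-\eta}$ with bound $C\eta^{-3}$. Apply Cauchy's estimates, with a margin $\eta R$, to $V$ in $\G_{\delta'-\eta}$ and to $\N$ in $\G_{\delta'-n\eta}$. They show that $L_iV$ has type $(n+1,C\eta^{-4}K)$ whenever $V$ has type $(n,K)$. Hence, for $|\sigma|\le M$ and $\delta/2\le\delta'\le\delta$, the field $L_\sigma\ba_j$ is holomorphic on $\BB_{\delta'}(5)$ and
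\begin{equation}\label{size}
\|L_\sigma\ba_j(\y)\|_{\delta'-\delta/2}\le M^{5M},\qquad\y\in\BB_{\delta'}(5).
\end{equation}

\step{2}{An expansion with an adapted remainder}
Stop all processes at time $h$, or earlier if $|\W|$ reaches $w_*$. By Lemma \ref{local}, $\X$ stays in $\BB_\delta(4)$. It is a semimartingale in $\G_{3\delta/4}$. For the fields $V$ of Step 1, put
\[
\mathcal{R}_V^n(t)=V(\X(t))-\sum_{|\sigma|<n}I_\sigma(t)\,\J_{0,t}L_\sigma V(\x).
\]
It\^o's formula gives $\mathrm{d}V(\X)=\D\N(\X)V(\X)\dd t+\sum_{i=0}^mL_iV(\X)\dd\W_i$. Thus, for $n\ge1$,
\[
\mathrm{d}\mathcal{R}_V^n=\D\N(\X)\mathcal{R}_V^n\dd t+\sum_{i=0}^m\mathcal{R}_{L_iV}^{n-1}\dd\W_i,\qquad\mathcal{R}_V^n(0)=0 .
\]
We have $(\D\N(\X)\bxi,\bxi)\le C\|\bxi\|_{\HH}^2$. It\^o's formula for the squared norm and the Burkholder-Davis-Gundy inequality yield
\[
\E\sup_t\|\mathcal{R}_V^n\|_{\HH}^2\le Ch\max_i\E\sup_t\|\mathcal{R}_{L_iV}^{n-1}\|_{\HH}^2 .
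\]
As $\mathcal{R}_V^0=V(\X)$, \eqref{size} gives $\E\sup\|\mathcal{R}_{\ba_j}^M\|_{\HH}^2\le(ChM^{10})^M$. So, with probability at least $1-Ce^{-M}$, no stopping occurs before time $h$ and $\sup\|\mathcal{R}_{\ba_j}^M\|_{\HH}\le M^{-44M}$ for all $j$. Now pair $\mathcal{R}_{\ba_j}^M(t)$ with $\bphi(t)$. This is a pathwise operation, so $\bphi$ need not be adapted. We obtain, for $t\le h$,
\begin{equation}\label{taylor}
\Big|o_j(t)-\sum_{|\sigma|<M}I_\sigma(t)\,(\bphi(0),L_\sigma\ba_j(\x))\Big|\le M^{-44M}\sup_{[0,h]}\|\bphi\|_{\HH}.
\end{equation}

\step{3}{Recovering the coefficients}
Let $\Pi$ be the projection onto the frequencies $|k|\le M^2$. By \eqref{size}, replacing $\bphi(0)$ by $\Pi\bphi(0)$ changes each coefficient in \eqref{taylor} by at most $CM^{5M}e^{-\delta M^{3/2}/2}\|\bphi(0)\|_{\HH}\le M^{-46M}\|\bphi(0)\|_{\HH}$. For each $j$, the vectors
\[
\big(h^{[\sigma]}(\Pi\bpsi,L_\sigma\ba_j(\x))\big)_{|\sigma|<M},\qquad\bpsi\in\HH,
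\]
form a deterministic space of dimension at most $CM^{2d}\le M^7$. Rescale $[0,h]$ to $[0,1]$ and use both bounds of Lemma \ref{wiener}. Outside a further event of probability $me^{-M}$,
\[
h^{[\sigma]}|(\Pi\bphi(0),L_\sigma\ba_j(\x))|\le M^{17M}\Big(\sup_{[0,h]}|o|+2M^{-44M}\sup_{[0,h]}\|\bphi\|_{\HH}\Big).
\]
For $|\sigma|\le M/4$ we have $h^{-[\sigma]}\le M^{25M}$, and \eqref{brk} follows.
\end{proof}

\subsection{From Lie brackets to an open set}
\begin{lemma}\label{toopen}
There are a ball $\omega'$ centred at the origin and $c>0$ with the following property. Let $M$ be large, $\y\in\BB_\delta(3)$, and $\bpsi\in\HH$ with $\|\bpsi\|_{\delta/2}\le1$. If
\begin{equation}\label{small}
|(\bpsi,L_\sigma\ba_j(\y))|\le e^{-M}\quad\text{for all }|\sigma|\le M/4\text{ and }1\le j\le m,
\end{equation}
then $\|\bpsi\|_{\mathrm{H}^1(\omega')}\le e^{-cM^{3/4}}$.
\end{lemma}
\begin{proof}
Put $\Psi=\Theta\bpsi$ in the polynomial case, and $\Psi=\bpsi\otimes\bv_++\bv_+\otimes\bpsi$ otherwise. We first show that, for some $c_1>0$ and all unit vectors $\xi$,
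\begin{equation}\label{moments}
\Big|\int(\xi\cdot x)^k\,\Psi\dd x\Big|\le C^{k+1}e^{-c_1M},\qquad 0\le k\le c_1M .
\end{equation}

\step{1}{The polynomial case}
For constant vector fields $\bu_i$, we have
\[
[\bu_1,[\bu_2,\dots,[\bu_r,\N]\dots]]=-\beta\,\Le\D^rF_r[\bu_1,\dots,\bu_r].
\]
So a product of order $n$ is $(-\beta)^{-n}$ times a Lie bracket with $nr+1$ entries from $\{\N,\ba_1,\dots,\ba_m\}$, at least one of which is some $\ba_j$. By the Jacobi identity, this bracket is a signed sum of at most $2^{nr}$ fields, each obtained from $\ba_j$ by applying $nr$ of the operators $L_1,\dots,L_m$ and $[\N,\cdot]=L_0-\frac12\sum L_i^2$. It is therefore a combination of fields $L_\sigma\ba_j$ with $|\sigma|\le2nr$ and coefficient sum at most $C^n$. Now \eqref{moments} follows from \eqref{small} and Lemma \ref{odd}.

\step{2}{The other cases}
Call a quantity \emph{negligible} if it is $O(e^{-cM})$ for some $c>0$, uniformly in $\y$ and $\bpsi$. We use the following consequence of the three circles theorem. If uniformly bounded holomorphic functions on a fixed connected open set are negligible on a fixed open subset, then they are negligible on every fixed compact subset.

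Fix an integer $k_0\ge r$. For a unit vector $n'$, and $\bb$ in the complexification of $\mathfrak{a}$, put
\[
G(\bb)=\int\bpsi\cdot(\partial_{n'}^{k_0}\D f)(\y+\bb)\bv_+\dd x .
\]
Let $\e_0>0$ be small. Since $|\y(x)-e_1|\le1/2$, the function $G$ is holomorphic and uniformly bounded in a fixed neighbourhood of the segment $\{\lambda e_1:0\le\lambda\le1/\e_0\}$. For $k\ge2$ and non-zero letters $j_1,\dots,j_k$,
\[
L_{j_1}\cdots L_{j_k}L_0\ba_j(\y)=\Le\,\D^{k+1}f(\y)[\ba_{j_1},\dots,\ba_{j_k},\ba_j].
\]
By \eqref{small}, the derivatives of $G$ at $0$ of order $k\le M/5$ are at most $C^{k+1}e^{-M}$. By Taylor's formula, $G$ is negligible near $0$. It is therefore negligible near $e_1/\e_0$.

The polynomial terms of $f$ do not contribute to $G$, because $k_0\ge r$. Write the remaining terms as $\beta_1F_\varrho+\beta_2F_{\varrho'}$, where $\beta_1\ne0$, $\varrho>\varrho'$, and $\varrho>1$ is not an odd integer. If only one term remains, we take $\beta_2=0$. The functions
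\[
G_\varrho(\e,\bb)=\int\bpsi\cdot(\partial_{n'}^{k_0}\D F_\varrho)(\e\y+\bb)\bv_+\dd x
\]
and $G_{\varrho'}$ are holomorphic and uniformly bounded on $\{|\e|<2\e_0\}\times\Sigma$. Here $\Sigma$ is a fixed connected complex neighbourhood of the set of real constant unit fields. By homogeneity, near $(\e_0,e_1)$,
\[
\e^{\varrho-k_0-1}G(\bb/\e)=\beta_1G_\varrho(\e,\bb)+\beta_2\,\e^{\varrho-\varrho'}G_{\varrho'}(\e,\bb),
\]
and this function is negligible there.

If $\beta_2=0$ or $\varrho-\varrho'$ is an integer, the right-hand side is holomorphic on $\{|\e|<2\e_0\}\times\Sigma$ and equals $\beta_1G_\varrho(0,\bb)$ at $\e=0$. Otherwise we continue it once around $|\e|=\e_0$, using $\log\e$ as the variable. It stays negligible, while its second term is multiplied by $e^{2\pi i(\varrho-\varrho')}\ne1$. So $G_\varrho$ itself is negligible near $(\e_0,e_1)$. In either case, $G_\varrho(0,\cdot)$ is negligible on compact subsets of $\Sigma$, uniformly in $n'$. Lemma \ref{nonodd} gives \eqref{moments}.

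\step{3}{From moments to a norm}
The function $\Psi$ is supported in $\overline{B}(0,4\ell)$, and $\|\Psi\|_{\delta/2}\le C$ by \eqref{algebra}. Let $n=\lfloor c_1M\rfloor$. Expanding $e^{-ik\cdot x}$ to order $n$ and using \eqref{moments}, we find
\[
|\Psi_k|\le Ce^{C|k|-c_1M}+C\frac{(4\ell|k|)^n}{n!}.
\]
This is $O(e^{-cM})$ for $|k|\le c_2M$, if $c_2$ is small. The frequencies $|k|>c_2M$ contribute at most $Ce^{-\delta(c_2M)^{3/4}/2}$ to the $\mathrm{H}^1$ norm. Hence $\|\Psi\|_{\mathrm{H}^1}\le Ce^{-cM^{3/4}}$. Finally, the linear map $\bpsi(x)\mapsto\Psi(x)$ is injective at $x=0$, so it has a smooth left inverse near the closure of a small ball $\omega'$.
\end{proof}

\subsection{From an open set to the torus}
\begin{lemma}\label{carleman}
Let $T\le1$, and let $\X$ take values in $\BB_\delta(4)$ on $[0,T]$. Every adjoint solution with smooth $\bphi(T)$ satisfies
\[
\|\bphi(0)\|_{\HH}^2\le e^{C/T}\int_0^T\|\bphi(t)\|_{\mathrm{H}^1(\omega')}^2\dd t .
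\]
\end{lemma}
\begin{proof}
We recall the standard Carleman estimates (\cite{FI}; see \cite[Sections 3 and 7]{LL} for the local estimates, which are patched on $\T$ by a partition of unity). There are a smooth function $\phi>0$ on $\T$ and constants $C,s_0$ such that, for smooth $z$ and $\theta\ge s_0$,
\begin{equation}\label{carl}
\int_{\T}e^{-2\theta\phi}(\theta^3|z|^2+\theta|\nabla z|^2)\le C\int_{\T}e^{-2\theta\phi}|\Delta z|^2+C\int_{\omega'}e^{-2\theta\phi}\theta^3|z|^2 .
\end{equation}
The same inequality, integrated over $(0,T)$, holds with $\partial_t+\mu\Delta$ in place of $\Delta$ and with $\theta=sT/(t(T-t))$, for $s\ge s_0$ and $T\le1$.

Let $\zeta=\operatorname{curl}\bphi$. The field with components $\sum_j\X_j\partial_i\bphi_j$ differs by a gradient from the one with components $-\sum_j\bphi_j\partial_i\X_j$. Thus \eqref{adj} and $\nabla\cdot\bphi=0$ imply
\[
|\partial_t\zeta+\mu\Delta\zeta|\le C(|\nabla\zeta|+|\nabla\bphi|+|\bphi|),\qquad|\Delta\bphi|\le C|\nabla\zeta| .
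\]
Add the parabolic estimate for $\zeta$ to the time integral of \eqref{carl} for $\bphi$, with the same $\theta(t)$. Since $\theta\ge4s$, a large fixed $s$ absorbs the integrals over $\T$ on the right. The weight $\theta^3e^{-2\theta\phi}$ is bounded, and it is at least $e^{-C/T}$ on $[T/4,3T/4]$. We conclude with the energy estimate $\|\bphi(0)\|_{\HH}\le C\|\bphi(t)\|_{\HH}$.
\end{proof}

We now fix the duration, the cost and the contraction of one step:
\begin{equation}\label{param}
\tau=M^{-2/3},\qquad K=e^{M^{9/8}},\qquad\e_M=\tfrac12e^{-M^{2/3}} .
\end{equation}
Let $\mathbb{U}_M\subset\mathrm{L}^2(0,\tau;\R^m)$ be the space of step functions on $\lceil K\rceil$ equal intervals, and let $\Pi_M$ be the orthogonal projection onto it.

\begin{proposition}\label{obs}
Let $\x\in\BB_\delta(2)$ and let $M$ be large. With probability at least $1-1/M$, we have $\sup_{[0,\tau]}|\W|<w_*$, and every adjoint solution on $[0,\tau]$ satisfies
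\begin{equation}\label{obsineq}
\tn{\bphi(0)}_0^2\le K^2\|\Pi_Mo\|_{\mathrm{L}^2(0,\tau)}^2+\e_M^2\tn{\bphi(\tau)}_0^2 .
\end{equation}
\end{proposition}
\begin{proof}
The event $\sup_{[0,\tau]}|\W|<w_*$ has probability at least $1-Ce^{-c/\tau}$, and on it $\X$ stays in $\BB_\delta(3)$. On this event, call a time $t\in[0,\tau/2]$ \emph{good} if \eqref{brk} holds on $[t,t+h]$, with $\X(t)$ in place of $\x$, for all adjoint solutions on $[0,\tau]$. This condition is measurable, since it can be tested on a countable dense set of final values. Lemma \ref{brackets}, the Markov property and Fubini's theorem show that, outside an event of probability $Ce^{-M/2}$, the times which are not good have measure at most $e^{-M/2}$. Fix a path with both properties, and normalize $\tn{\bphi(\tau)}_0=1$.

\step{1}{A priori bounds}
By \eqref{algebra}, the energy estimate for \eqref{adj} gives $\tn{\bphi(t)}_0\le C_0$. Hence $|o_j'|=|(\bphi,\D\N(\X)\ba_j)|\le C$. Repeat the estimate in the norm $\tn{\cdot}_{\delta(t)}$, with $\delta(t)=\delta\min\{1,4(\tau-t)/\tau\}$. The derivative of the weight adds at most $4\tau^{-1}\tn{\nabla\bphi}_{\delta(t)}\tn{\bphi}_{\delta(t)}$. Using the viscous term, we get
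\[
-\frac{\mathrm{d}}{\mathrm{d}t}\tn{\bphi}_{\delta(t)}^2\le C\tau^{-2}\tn{\bphi}_{\delta(t)}^2 .
\]
Consequently $\|\bphi(t)\|_{\delta/2}\le\Lambda:=e^{CM^{2/3}}$ for $t\le3\tau/4$.

\step{2}{A small observation}
If $K\|\Pi_Mo\|_{\mathrm{L}^2}\ge C_0$, then \eqref{obsineq} is clear. Otherwise, the Lipschitz bound on $o$ gives first $\|o\|_{\mathrm{L}^2}\le C/K$, and then $\sup|o|\le K^{-1/2}\le M^{-43M}$. At a good time, \eqref{brk} shows that $\bpsi=\bphi(t)/\Lambda$ satisfies \eqref{small} with $\y=\X(t)$. By Lemma \ref{toopen},
\[
\int_0^{\tau/2}\|\bphi(t)\|_{\mathrm{H}^1(\omega')}^2\dd t\le C\Lambda^2\big(e^{-2cM^{3/4}}+e^{-M/2}\big).
\]
Lemma \ref{carleman}, with $T=\tau/2$, gives $\tn{\bphi(0)}_0\le\exp(CM^{2/3}-cM^{3/4})\le\e_M$.
\end{proof}

\section{The Strong Feller Property and Ergodicity}\label{secmain}
\subsection{One step of the coupling}
We keep the notation \eqref{param} and the conventions of Section \ref{secobs}. Let $\mathbb{K}=\HH\cap\G_0$, with the Hilbert norm $\|\cdot\|_0$.

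\begin{lemma}\label{block}
Let $M$ be large, $\x\in\BB_\delta(2)$, and $\bxi\in\mathbb{K}$ with $\|\bxi\|_0\le K^{-10}$. There is a transformation $\Phi$ of the continuous paths on $[0,\tau]$ starting at $0$, jointly Borel in $(\x,\bxi,w)$, such that:
\begin{enumerate}
\item[(i)] $\sup|\Phi(w)-w|\le1/M$, and the laws of $\Phi(\W)$ and $\W$ differ by at most $1/M$ in total variation;
\item[(ii)] with probability at least $1-1/M$,
\[
\|\mathcal{S}_\tau(\x+\bxi,\Phi(\W))-\mathcal{S}_\tau(\x,\W)\|_0\le e^{-M^{2/3}}\|\bxi\|_0 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{local} and Cauchy's estimates, the first two derivatives of $\mathcal{S}_\tau$, as a map into $\mathbb{K}$, are bounded on $\BB_0(3)\times\{\sup|w|\le3w_*\}$, uniformly in $M$. For $\sup|w|\le2w_*$, define $\mathcal{J}:\mathbb{K}\to\mathbb{K}$ and $\mathcal{A}:\mathbb{U}_M\to\mathbb{K}$ by
\[
\mathcal{J}=\D_{\x}\mathcal{S}_\tau(\x,w),\qquad
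\mathcal{A}u=\D_w\mathcal{S}_\tau(\x,w)\Big[\int_0^{\cdot}u\Big]=\int_0^\tau\J_{s,\tau}\,\ba\cdot u(s)\dd s .
\]
Using Hilbert space adjoints, put
\[
\mathcal{G}=K^2\mathcal{A}\mathcal{A}^*+\e_M^2\I,\qquad u(w)=-K^2\mathcal{A}^*\mathcal{G}^{-1}\mathcal{J}\bxi .
\]
Since $\|\mathcal{G}^{-1}\|\le\e_M^{-2}\le K^2$, we have $\|u\|_{\mathrm{L}^2}\le CK^4\|\bxi\|_0$. Also, $u$ is Lipschitz in $w$, for the supremum norm, with constant $CK^8\|\bxi\|_0$. Multiply $u$ by a fixed Lipschitz function of $\sup|w|$ which equals $1$ on $[0,w_*]$ and vanishes beyond $2w_*$. Call the result $\tilde u$, and set $\Phi(w)=w+\int_0^\cdot\tilde u(w)$.

(i) The first bound is clear. Write $\W=\int_0^\cdot\zeta+\W^\perp$, where $\zeta$ is a standard Gaussian vector in $\mathbb{U}_M$ independent of $\W^\perp$. The dimension of $\mathbb{U}_M$ is $n=m\lceil K\rceil$. For fixed $\W^\perp$, the map $\Phi$ acts by $\zeta\mapsto\zeta+\tilde u$. The norm and the Lipschitz constant of $\tilde u$ are at most $\lambda=CK^{-2}$, so this is a bi-Lipschitz bijection. Let $\varpi$ be the Gaussian density. By a change of variables, the total variation distance is at most
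\[
\int_{\mathbb{U}_M}\big|\varpi(\zeta+\tilde u)\det(\I+\D_\zeta\tilde u)-\varpi(\zeta)\big|\dd\zeta\le Cn\lambda\le C/K\le1/M .
\]

(ii) On the event of Proposition \ref{obs}, $\tilde u=u$, and \eqref{obsineq} says that $\mathcal{J}\mathcal{J}^*\le\mathcal{G}$. Thus $\|\mathcal{G}^{-1/2}\mathcal{J}\|\le1$, and
\[
\|\mathcal{J}\bxi+\mathcal{A}u\|_0=\e_M^2\|\mathcal{G}^{-1}\mathcal{J}\bxi\|_0\le\e_M\|\bxi\|_0 .
\]
The second order Taylor remainder of $\mathcal{S}_\tau$ is at most $CK^8\|\bxi\|_0^2\le\e_M\|\bxi\|_0$. Adding these two bounds proves (ii).
\end{proof}

\subsection{Exact coupling in finite time}
\begin{proposition}\label{couple}
For all $t,\e>0$ there is $\eta>0$ such that
\[
\tv{\Pt_t(\x,\cdot)-\Pt_t(\x',\cdot)}\le\e
\]
whenever $\x\in\HH\cap\BB_0(1)$, $\x'\in\HH$ and $\|\x-\x'\|_{\HH}\le\eta$.
\end{proposition}
\begin{proof}
\step{1}{Choice of the parameters}
Choose $t_1>0$ with $2t_1\le\min\{t,t_*\}$ so that the event $\mathcal{E}=\{\sup_{[0,2t_1]}|\W|<w_*\}$ has probability at least $1-\e/4$. Put $\delta=t_1/2$. On $\mathcal{E}$, Lemma \ref{local} shows that $\X=\X(\cdot,\x)$ stays in $\BB_\delta(2)$ during $[t_1/2,2t_1]$.

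We shall apply Lemma \ref{block} with this $\delta$ and with $M=k^2$ for $k\ge k_1$. Take $k_1$ so large that the lemma applies, that $\sum_{k\ge k_1}k^{-4/3}\le t_1$, and that $\sum_{k\ge k_1}k^{-2}\le\e/4$. Since $7/3>9/4$, there is $\eta_1>0$ such that
\begin{equation}\label{dk}
d_k:=\eta_1\exp\Big(-\sum_{k_1\le j<k}j^{4/3}\Big)\le\exp(-10k^{9/4})\quad\text{for all }k\ge k_1 .
\end{equation}
By Lemma \ref{H2}, there is a deterministic $s\in[t_1/2,t_1]$ at which $\X(s,\x)$ and $\X(s,\x')$ have second moments in $\HH^2$ bounded independently of $\x$ and $\x'$. We combine this with \eqref{stab} and the inequality $\|\bv\|_0\le C\|\bv\|_{\HH}^{1/8}\|\bv\|_{\HH^2}^{7/8}$. For small $\eta$ we get
\begin{equation}\label{start}
\PP\big(\|\X(s,\x')-\X(s,\x)\|_0>\eta_1\big)\le\e/4 .
\end{equation}

\step{2}{The modified noise}
Put $s_{k_1}=s$ and $s_{k+1}=s_k+k^{-4/3}$, so that $s_k\uparrow s_\infty\le2t_1$. Let $\W^{(k)}$ be the increment path of $\W$ on $[s_k,s_{k+1}]$. We define a path $\W'$, and $\X'=\mathcal{S}_\cdot(\x',\W')$, recursively. On $[0,s]$, let $\W'=\W$. Suppose that
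\begin{equation}\label{alive}
\X(s_k)\in\BB_\delta(2)\qquad\text{and}\qquad\|\X'(s_k)-\X(s_k)\|_0\le d_k .
\end{equation}
Then the next increment of $\W'$ is $\Phi(\W^{(k)})$, where $\Phi$ is given by Lemma \ref{block} for $M=k^2$, the state $\X(s_k)$ and $\bxi=\X'(s_k)-\X(s_k)$. The lemma applies because of \eqref{dk}. If \eqref{alive} fails, the increment is $\W^{(k)}$. The modifications are summable, so $\W'$ is continuous on $[0,s_\infty]$.

Given $\mathcal{F}_{s_k}$, the $k$-th increment of $\W'$ has a law within $k^{-2}$ of Wiener measure, and it is independent of the later increments of $\W$. Replacing the increments one at a time, we see that the laws of $\W'$ and $\W$ on $[0,s_k]$ differ by at most $\e/4$ in total variation, for every $k$. The same then holds on $[0,s_\infty]$. Hence the law of $\X'(s_\infty)$ is within $\e/4$ of $\Pt_{s_\infty}(\x',\cdot)$.

\step{3}{The solutions meet}
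By the choice of $\mathcal{E}$, by \eqref{start} and by Lemma \ref{block}(ii), condition \eqref{alive} holds for all $k\ge k_1$ with probability at least $1-3\e/4$. Both solutions are continuous in $\HH$ and $d_k\to0$, so $\X'(s_\infty)=\X(s_\infty)$ on this event. Thus $\tv{\Pt_{s_\infty}(\x,\cdot)-\Pt_{s_\infty}(\x',\cdot)}\le\e$. This distance does not increase with time, and $s_\infty\le t$.
\end{proof}

\subsection{The main result}
\begin{theorem}\label{main}
Assume Hypothesis \ref{hyp}. In particular, the $\ba_j$ may be any basis of $\mathcal{U}$, so that $m=d^2+d+1$ and the noise is supported in $\omega$.
\begin{enumerate}
\item[(i)] The system \eqref{model} has a unique invariant probability measure $\nu$ on $\HH$. Its support is $\HH$, and there are $C,c>0$ such that
\[
\sup_{\x\in\HH}\tv{\Pt_t(\x,\cdot)-\nu}\le Ce^{-ct},\qquad t\ge0 .
\]
\item[(ii)] Suppose in addition that $r$ is an odd integer, and that $q$ is an odd integer or $\gamma=0$. Then, for every $t>0$, the map $\x\mapsto\Pt_t(\x,\cdot)$ is uniformly continuous on $\HH$ for the total variation distance. In particular, the semigroup is strong Feller. Moreover, $\Pt_t(\x,\cdot)$ is equivalent to $\nu$ for all $t>0$ and $\x\in\HH$.
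\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Proposition \ref{couple} with $\x=\bar\y$, $t=1$ and $\e=1/4$. It gives an open ball $\mathcal{O}\subset\HH$ centred at $\bar\y$ such that $\tv{\Pt_1(\z,\cdot)-\Pt_1(\z',\cdot)}\le1/2$ for $\z,\z'\in\mathcal{O}$. By Theorem \ref{irred}, $p_0=\inf_{\x}\Pt_1(\x,\mathcal{O})>0$. For all $\x,\x'\in\HH$,
\[
\tv{\Pt_2(\x,\cdot)-\Pt_2(\x',\cdot)}\le\iint\tv{\Pt_1(\z,\cdot)-\Pt_1(\z',\cdot)}\,\Pt_1(\x,\mathrm{d}\z)\,\Pt_1(\x',\mathrm{d}\z')\le1-\frac{p_0^2}{2}.
\]
So the dual operator $\Pt_2^*$ is a strict contraction of the probability measures in total variation. Its unique fixed point $\nu$ is invariant for all times, because $\Pt_t^*\nu$ is again a fixed point. The exponential bound follows by iteration. Theorem \ref{irred} and invariance show that $\nu$ charges every non-empty open set.

(ii) Now $\bar\y=0$ and $R$ is at our disposal. Fix $t,\e>0$. By Lemma \ref{H2}, we can choose $R$ so that every $\x\in\HH$ satisfies $\PP(\X(s,\x)\notin\BB_0(1))\le\e$ for some $s\in[t/4,t/2]$. Let $\eta$ be given by Proposition \ref{couple} for this $R$ and the time $t/2$. If $\|\x-\x'\|_{\HH}\le e^{-\kappa t}\eta$, then \eqref{stab} gives
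\[
\tv{\Pt_t(\x,\cdot)-\Pt_t(\x',\cdot)}\le\E\tv{\Pt_{t/2}(\X(s,\x),\cdot)-\Pt_{t/2}(\X(s,\x'),\cdot)}\le2\e .
\]

Equivalence follows by Khasminskii's argument. Suppose that $\Pt_t(\x,\Gamma)>0$, and let $t'>0$ and $0<s<\min\{t,t'\}$. The continuous function $\Pt_s(\cdot,\Gamma)$ is not identically zero, so it is positive on an open set. By Theorem \ref{irred}, $\Pt_{t'}(\x',\Gamma)>0$ for every $\x'$. Thus all transition probabilities have the same null sets. By invariance, these are the null sets of $\nu$.
\end{proof}

\begin{remark}\label{linear}
Remove the convective term from \eqref{model} and put $\beta=\gamma=0$. The eigenvalues of $\A$ have unbounded multiplicities, so for any finite family $\ba_1,\dots,\ba_m$ some eigenfunction is orthogonal to all the $\ba_j$. The component of the solution along it is deterministic. Initial states which differ in this component have mutually singular laws at all times. Theorems \ref{irred} and \ref{main} are therefore effects of the nonlinearity.
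\end{remark}

\begin{remark}
We do not prove the strong Feller property outside the polynomial case. There, our coupling acts only after the flow has come close to a uniform stream. By Theorem \ref{irred} this happens with a probability that is bounded below, which suffices for Theorem \ref{main}(i) but not for continuity at a fixed time.
\end{remark}

\end{document}
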